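# A Short Proof of Ultimate Boundedness for Incremental Adaptive Dynamic Programming with Bounded Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Li, Wang, Liu, Liu and Buss on incremental adaptive dynamic programming (IADP): under a saturated single-critic policy, the state of the incremental system and the critic weight error are uniformly ultimately bounded. The hypotheses come from their paper. The Hamilton–Jacobi–Bellman equation holds along the trajectory; the critic gradients, the regressor and the Bellman residual are bounded; and the replay buffer has full rank. We bound the weight error by completing a square, and then bound the state using only that $\tanh$ is bounded and 1-Lipschitz. The proof needs neither a large critic nor a large replay gain, and it allows any bounded time delay estimation error. If the hypotheses hold only on a compact set, the result applies to trajectories that remain in that set, for which we give a sufficient condition. An example shows that the hypotheses do not force convergence to the origin.

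## 1 Introduction

Adaptive dynamic programming (ADP) learns an approximate value function while the plant is running [2]. Input limits can be imposed through a nonquadratic penalty [3], and recorded data can replace persistent excitation [4, 5]. Li et al. [1] combine these ideas with time delay estimation (TDE) to obtain IADP. Their main result [1, Theorem 3] says that the learned policy stabilizes an incremental model of the plant and that the critic weight error is uniformly ultimately bounded (UUB). Stabilization there means ultimate boundedness of the state, as in their Theorem 1. Related statements appear in [6, 7].

The proof in [1] differentiates a composite Lyapunov function. It estimates the control penalty by a substitution and the integral mean value theorem, expands $\tanh$ in a Taylor series, and quotes a lemma for the remainder. Young's inequality then produces a positive quadratic term in the weight error. To absorb it, the proof imposes a lower bound on the smallest eigenvalue of the replay matrix, which is not listed in the theorem.

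These steps can be avoided by estimating the weights first and the state second, and the tools for doing so are known. The weight estimate is a variant of the concurrent learning argument in [4, 5] and [1, Theorem 2]. The order of the estimates is the usual one for cascades [8], [9, Sections 4.8–4.9]. Vu and Doan [11] follow that order for a different saturated learning scheme. Osinenko et al. [10] write the derivative of the value function as the negative optimal running cost plus a term linear in the policy error. They note that a bound on this error would be useful but is generally unavailable in advance. In IADP, saturation supplies one.

This paper makes two contributions.

1. We prove [1, Theorem 3] from two elementary differential inequalities, under the hypotheses of [1] collected in Assumptions 1–3 below. No lemma from [1] is used, and the conditions on the critic size and the replay eigenvalue are dropped.
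2. Under the same hypotheses, we obtain explicit residual sets and improve the final Lyapunov inequality of [1]. We also treat the case in which the hypotheses hold only on a compact set.

Section 2 fixes the model, and Section 3 contains the proofs. Section 4 gives the example, and Section 5 concludes. Numbered references to [1] are to its arXiv version of May 2021.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\tanh$ acts componentwise. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere.

## 2 Problem formulation

IADP is designed for an unknown plant $\dot x=f(x)+g(x)u+d(t)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and input limits $|u_j|\le\beta$. The main theorem of [1] concerns an incremental model of this plant, and so does ours. The condition on $g$ in [1, Assumption 1] serves to set up that model and is not needed afterwards.

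### 2.1 Incremental dynamics

Fix a delay $L>0$ and a matrix $\bar g\in\mathbb R^{n\times m}$. With $\dot x_0=\dot x(t-L)$, $u_0=u(t-L)$ and $\Delta u=u-u_0$, the incremental dynamics is

$$
\dot x=\dot x_0+\bar g\,\Delta u+\bar g\,\xi . \tag{1}
$$

The TDE error $\xi$ is measurable and satisfies $\|\xi\|\le\bar\xi$. Theorem 3 of [1] is stated for $\xi=0$, while its proof carries a bounded $\xi$. We treat both cases together. The initial data include a measurable history on $[-L,0)$ in which $\dot x$ is bounded and $u$ respects the input limits.

**Definition 1.** A signal $z$ is UUB on a family of solutions if there is a constant $b$ with the following property. For each $\rho>0$ there is a time $T$ such that $\|z(t)\|\le b$ for $t\ge T$ on every solution in the family whose initial data are bounded by $\rho$.

### 2.2 Optimal incremental control

Let $Q$ be symmetric positive definite, put $q=\lambda_{\min}(Q)$, and let $\bar c>0$. The running cost is

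$$
r(x,\Delta u)=x^\top Qx+\mathcal W(u_0+\Delta u)+\bar c^{\,2}\|\Delta u\|^2\ \ge\ q\|x\|^2, \tag{2}
$$

where $\mathcal W(u)=2\beta\sum_j\int_0^{u_j}\tanh^{-1}(\vartheta/\beta)\,d\vartheta$ is nonnegative and bounded on $[-\beta,\beta]^m$. For the value function $V^*$, the Hamiltonian and the ideal policy of [1] are

$$
H(\Delta u)=r(x,\Delta u)+\nabla V^{*\top}(\dot x_0+\bar g\Delta u), \tag{3}
$$

$$
u^*=-\beta\tanh\Big(\frac{\bar g^\top\nabla V^*}{2\beta}\Big),\qquad \Delta u^*=u^*-u_0 . \tag{4}
$$

The hypotheses below are imposed on a set $\Omega$. In the *global setting*, $\Omega=\mathbb R^n$. This corresponds to [1], where the bounds carry no restriction on the state. In the *regional setting*, $\Omega$ is compact and has the origin in its interior.

**Assumption 1** ([1, (15)–(16)]). The function $V^*$ is $C^1$ and positive definite. Along the trajectory, whenever $x\in\Omega$, it satisfies the Hamilton–Jacobi–Bellman (HJB) equation

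$$
H(\Delta u^*)=0. \tag{5}
$$

**Remark 1.** Since $\dot x_0$ and $u_0$ enter (5) while $V^*$ depends only on $x$, Assumption 1 is a real restriction. It is a premise of [1], and we inherit it. We do not use that $u^*$ minimizes $H$.

## 3 Approximate optimal solution

### 3.1 Value function approximation

Let $\Phi:\mathbb R^n\to\mathbb R^N$ be a $C^1$ basis with Jacobian $\nabla\Phi$, and write

$$
V^*(x)=W^{*\top}\Phi(x)+\epsilon(x) \tag{6}
$$

with a constant ideal weight $W^*$. For the applied increment $\Delta u$, the measured cost, the regressor and the Bellman residual are

$$
\Theta=r(x,\Delta u),\qquad Y=\nabla\Phi(x)(\dot x_0+\bar g\Delta u),\qquad \epsilon_h=\Theta+W^{*\top}Y . \tag{7}
$$

The buffer holds $P$ recorded pairs $(Y_l,\Theta_l)$, with residuals $\epsilon_{h,l}=\Theta_l+W^{*\top}Y_l$.

**Assumption 2.** Whenever $x\in\Omega$,

$$
\|\nabla\Phi\|\le b_{\Phi x},\qquad \|\nabla\epsilon\|\le b_{\epsilon x},\qquad |\epsilon_h|\le b_h .
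$$

The recorded residuals satisfy $|\epsilon_{h,l}|\le b_h$. In the global setting, also $\|Y\|\le b_Y$.

The gradient bounds are part of [1, Assumption 2]. The residual bound is assumed after [1, (31)], and the bound on $Y$ is used in the proof of [1, Theorem 2].

In the global setting, (2) and (7) give $q\|x\|^2\le\Theta\le b_h+\|W^*\|b_Y$, so these bounds already confine the state. In either setting, a trajectory in $\Omega$ therefore lies in the compact set

$$
K=\begin{cases}\{z:\ q\|z\|^2\le b_h+\|W^*\|b_Y\}&\text{(global)},\\ \Omega&\text{(regional)}.\end{cases} \tag{8}
$$

The main theorem will locate the state more precisely within $K$.

**Remark 2.** For $\xi=0$, the bounds on $Y$ and $\epsilon_h$ follow from Assumption 1 and the gradient bounds, with constants that depend on the history. Indeed, (1) then says that $\dot x-\bar gu$ is $L$-periodic, so it is bounded. Hence

$$
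\dot x_0+\bar g\Delta u=(\dot x_0-\bar gu_0)+\bar gu
$$

is bounded, both for the applied input and for $u^*$. The first case bounds $Y$, and the second bounds $x$ through (2) and (5). Then $\Theta$ and $\epsilon_h$ are bounded as well.

### 3.2 Off-policy weight update law

Let $\Gamma$ be symmetric positive definite, and let $k_c,k_e>0$. The critic weight $\hat W$ evolves by [1, (35)]:

$$
\dot{\hat W}=-k_c\Gamma Y(\Theta+\hat W^\top Y)-k_e\Gamma\sum_{l=1}^PY_l(\Theta_l+\hat W^\top Y_l). \tag{9}
$$

**Assumption 3** ([1, Assumption 3]). The vectors $Y_1,\dots,Y_P$ span $\mathbb R^N$. Equivalently, $B=k_e\sum_{l=1}^PY_lY_l^\top$ is positive definite.

Put $\tilde W=\hat W-W^*$ and

$$
\kappa=k_c+Pk_e,\qquad \mu=\lambda_{\min}(\Gamma)\lambda_{\min}(B),\qquad \gamma=\frac{\lambda_{\max}(\Gamma)}{\lambda_{\min}(\Gamma)} .
$$

The first estimate holds for any applied input.

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $\|\tilde W(0)\|\le\rho$. As long as $x$ remains in $\Omega$,*

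$$
\|\tilde W(t)\|\le w(t):=\sqrt{\gamma\Big(\rho^2e^{-\mu t}+\frac{\kappa\,b_h^2}{\lambda_{\min}(B)}\Big)} . \tag{10}
$$

*Proof.* Give the current sample the index $l=0$. Set $k_0=k_c$ and $k_l=k_e$ for $l\ge1$, and let $\sigma_l=\tilde W^\top Y_l$. Then $\Theta_l+\hat W^\top Y_l=\sigma_l+\epsilon_{h,l}$. Since $-2\sigma(\sigma+e)\le e^2-\sigma^2$ for all real $\sigma$ and $e$, the function $V_W=\tilde W^\top\Gamma^{-1}\tilde W$ satisfies

$$
\dot V_W=-2\sum_{l=0}^Pk_l\sigma_l(\sigma_l+\epsilon_{h,l})\le\kappa b_h^2-\tilde W^\top B\tilde W\le\kappa b_h^2-\mu V_W . \tag{11}
$$

Thus $V_W(t)\le e^{-\mu t}V_W(0)+\kappa b_h^2/\mu$. The inequalities $\lambda_{\min}(\Gamma)V_W\le\|\tilde W\|^2\le\lambda_{\max}(\Gamma)V_W$ give (10). ∎

The loop is closed with the IADP policy

$$
\hat u=-\beta\tanh\Big(\frac{\bar g^\top\nabla\Phi^\top\hat W}{2\beta}\Big),\qquad \Delta\hat u=\hat u-u_0 . \tag{12}
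$$

Closed-loop solutions exist by Carathéodory's theorem, applied on successive intervals of length $L$. They extend to all $t\ge0$. Indeed, (1) and saturation bound $\dot x$ on each such interval, so along a solution (9) is affine in $\hat W$ with locally bounded coefficients.

To state the main result, let $a=\|\bar g\|(b_{\Phi x}\|W^*\|+b_{\epsilon x})$ and define

$$
\delta(t)=a\bar\xi+a\min\Big\{2\sqrt m\,\beta,\ \tfrac12\|\bar g\|\big(b_{\Phi x}w(t)+b_{\epsilon x}\big)\Big\}, \tag{13}
$$

$$
\ell(s)=\max\{V^*(z):\ z\in K,\ q\|z\|^2\le s\}. \tag{14}
$$

The functions $w$ and $\delta$ are nonincreasing. Their limits $w_\infty$ and $\delta_\infty$ do not depend on $\rho$.

**Theorem 2.** *Consider (1) with the update law (9) and the policy (12), for any $N$ and any gains $\Gamma,k_c,k_e$ as above. Let Assumptions 1–3 hold, with $x(0)\in\Omega$ and $\|\tilde W(0)\|\le\rho$.*

*(a) Suppose that $x$ remains in $\Omega$, which is automatic in the global setting. Then $x(t)\in K$ and $\|\tilde W(t)\|\le w(t)$ for all $t\ge0$. For every $s>\delta_\infty$ there is a time $T$, depending on the solution only through $\rho$, such that*

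$$
x(t)\in\{z\in K:\ V^*(z)\le\ell(s)\}\qquad\text{for all }t\ge T. \tag{15}
$$

*In particular, $x$ and $\tilde W$ are UUB.*

*(b) In the regional setting, $x$ remains in $\Omega$ if*

$$
\max\{V^*(x(0)),\ \ell(\delta(0))\}<\min_{\partial\Omega}V^* . \tag{16}
$$

*Proof.* We work on a time interval starting at $0$ on which $x\in\Omega$. There $x\in K$, and (10) holds. Put $p=\bar g^\top\nabla V^*$, so that $\|p\|\le a$ by (6). Since $\Delta\hat u-\Delta u^*=\hat u-u^*$, equations (1) and (5) give

$$
\dot V^*=-r(x,\Delta u^*)+p^\top(\hat u-u^*+\xi). \tag{17}
$$

The function $\tanh$ is bounded by $1$ and is 1-Lipschitz. Its arguments in (12) and (4) differ by $\bar g^\top(\nabla\Phi^\top\tilde W-\nabla\epsilon)/(2\beta)$. Therefore

$$
\|\hat u-u^*\|\le\min\Big\{2\sqrt m\,\beta,\ \tfrac12\|\bar g\|\big(b_{\Phi x}\|\tilde W\|+b_{\epsilon x}\big)\Big\}. \tag{18}
$$

Inserting (2), (10) and (18) into (17) yields

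$$
\dot V^*\le-q\|x\|^2+\delta(t). \tag{19}
$$

Fix $t_0$ and $s\ge\delta(t_0)$. If $t\ge t_0$ and $V^*(x(t))>\ell(s)$, then $q\|x(t)\|^2>s$ by (14), and so $\dot V^*\le-(s-\delta(t_0))\le0$. Thus $V^*$ decreases at least at this rate while it is above $\ell(s)$, and it cannot cross that level from below. Hence, for $t\ge t_0$,

$$
V^*(x(t))\le\max\big\{\ell(s),\ V^*(x(t_0))-(s-\delta(t_0))(t-t_0)\big\}. \tag{20}
$$

For (a), choose $t_0$ with $\delta(t_0)<s$. Then (20) gives (15) with

$$
T=t_0+\frac{\max_KV^*}{s-\delta(t_0)} .
$$

For (b), take $t_0=0$ and $s=\delta(0)$. By (16) and (20), the trajectory cannot reach $\partial\Omega$, so it cannot leave $\Omega$. ∎

Part (a) in the global setting is [1, Theorem 3]. The remaining remarks compare the two results and are not needed for the proof.

**Remark 3 (Strength of the estimate).** For $J=V^*+\frac12V_W$, the proof in [1] ends with

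$$
\dot J\le-\mathcal A-\big(\lambda_{\min}(B)-6\|\bar g\|^2b_{\Phi x}^2\big)\|\tilde W\|^2+\big(\bar\epsilon+12\beta\sqrt m\,\|\bar g\|b_{\Phi x}\big)\|\tilde W\|+\mathcal D .
$$

Here $\bar\epsilon$ bounds $\|\sum_{l=0}^Pk_l\epsilon_{h,l}Y_l\|$, the constant $\mathcal D$ is at least $\frac34a^2+12m\beta^2$, and

$$
\mathcal A=x^\top Qx+\bar c^{\,2}\|\Delta u^*\|^2-\|\xi\|^2+\|\xi-p/2\|^2 .
$$

In (17), substitute $p^\top\xi=\|\xi\|^2+\frac14\|p\|^2-\|\xi-p/2\|^2$ and use only the first bound in (18). This gives

$$
\dot V^*\le-\mathcal A+\tfrac14a^2+2\sqrt m\,\beta a\le-\mathcal A+\tfrac12a^2+4m\beta^2\le-\mathcal A+\tfrac23\mathcal D .
$$

Adding half of the equality in (11), we obtain

$$
\dot J\le-\mathcal A-\lambda_{\min}(B)\|\tilde W\|^2+\bar\epsilon\|\tilde W\|+\tfrac23\mathcal D .
$$

Every term is at least as good as in [1]. Any conclusion drawn from the original inequality therefore follows from this one, and the condition $\lambda_{\min}(B)>6\|\bar g\|^2b_{\Phi x}^2$ is unnecessary.

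**Remark 4 (Size of the residual sets).** As with the bound in [1], the set in (15) may be large, and it can equal $K$. It shrinks to the origin as $s\to0$. Moreover, $w_\infty$ and $\delta_\infty$ tend to zero when $\bar\xi$, $b_{\epsilon x}$ and $b_h$ do so with the other constants fixed, whereas $\mathcal D\ge12m\beta^2$.

We do not claim that increasing $N$ makes $b_h$ small. By (3), (6) and (7),

$$
\epsilon_h=H(\Delta\hat u)-\nabla\epsilon^\top(\dot x_0+\bar g\Delta\hat u).
$$

The formula for $\epsilon_h$ in [1] omits the first term, although (5) makes $H$ vanish only at $\Delta u^*$. The same omission in a related scheme is pointed out in [10, Section III]. If one does grant $H(\Delta\hat u)=0$ and takes $\xi=0$, then $\dot V^*=-\Theta\le-q\|x\|^2$. In that case (20) holds with $\delta\equiv0$ and gives $x(t)\to0$ for every trajectory that remains in $\Omega$.

## 4 Illustrative example

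This section shows that Assumptions 1–3 do not imply convergence to the origin, even with an exact critic and no TDE error. Take

$$
n=m=N=P=1,\qquad \beta=\bar g=1,\qquad \bar c=\tfrac12,\qquad \xi=0,\qquad \Omega=[-2,2].
$$

Let $V^*=\Phi=x^2$, so that $W^*=1$ and $\epsilon=0$. Here $V^*$ is only required to satisfy Assumption 1, which contains the properties of the value function used in both proofs. The policies are $u^*=-\tanh x$ and $\hat u=-\tanh(\hat Wx)$.

Put $\tau=\tanh1$ and $Q=4\tau-\tau^2-\mathcal W(\tau)$. Since $\mathcal W(\tau)\le2\tau$, we have $Q>0$. Store the sample taken at $x=1$, $u=u_0=0$ and $\dot x_0=Q/2$, for which $Y_1=\Theta_1=Q$. Start from the history $\dot x=0$, $u=\tau$.

For any gains, $x\equiv1$ and $\hat W\equiv-1$ form a closed-loop solution. Indeed, $\hat u=\tau$ and $\Delta\hat u=0$, so $\dot x=0$ and $Y=0$. The replay term in (9) vanishes because $\Theta_1+\hat WY_1=0$. Along this solution $\Delta u^*=-2\tau$, and therefore

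$$
H(\Delta u^*)=Q+\mathcal W(\tau)+\tau^2-4\tau=0 .
$$

The residuals are constant and $Y_1\ne0$. All three assumptions hold, yet neither $x$ nor $\tilde W$ tends to zero.

## 5 Conclusion

Under the HJB, boundedness and rank hypotheses of [1], ultimate boundedness for IADP follows from the two inequalities (11) and (19). The first comes from completing a square, and the second from the boundedness and Lipschitz continuity of $\tanh$. Neither a large critic nor a large replay gain is required. On a compact approximation set, the same argument applies to trajectories that stay in the set, and (16) ensures that they do. Convergence to the origin requires further hypotheses.
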